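\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ta}{\mathbb{T}_A}
\newcommand{\Tb}{\mathbb{T}_B}
\newcommand{\mm}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Non-Adaptive Codes Are Optimal for Two Vector Gaussian Sources
with Quadratic Distortion and Reconstruction Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals observe jointly Gaussian vectors with nonsingular covariance and
exchange rate-limited messages over any number of rounds. After every round,
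each may estimate linear functions of both sources, as well as the estimates of
the other terminal. We characterize, in every dimension, the per-round rates
that are compatible with prescribed second moments of each round's outputs and
the sources. The entire region is achieved by Gaussian encoders that ignore all
incoming messages. This gives the constrained- and common-reconstruction regions
for linear functions under squared error, and shows that one simultaneous
exchange suffices when only the final outputs count. With shared randomness and
a fixed failure probability, the reduction to one exchange holds at every
blocklength: $k$ nats are replaced by $k+O(\sqrt{k}+1)$, regardless of the
dimension and the number of rounds. The converse uses a matrix-valued entropy
power that is monotone under conditioning.
\end{abstract}

\section{Introduction}

Sensors or controllers that act together need accurate estimates, and each also
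needs to know what the others have estimated. When their observations are
correlated and their links are slow, it is natural to expect a conversation to
be cheaper than an exchange of prepared messages, since a reply can be fitted to
what has already been heard. We ask whether this is so in the standard model of
such systems, with Gaussian observations and quadratic costs.

For a single message, Wyner and Ziv \cite{WZ} found the rate needed by a decoder
with side information. Steinberg \cite{St} required the encoder to reproduce the
decoder's output, which is the \emph{common reconstruction} constraint.
Lapidoth, Mal\"ar and Wigger \cite{LMW} allowed this reproduction to be lossy,
which is the \emph{constrained reconstruction} constraint. Both papers solve the
scalar Gaussian case.

Multiple rounds were studied by Kaspi \cite{Ka} for source reproduction, by Ma
and Ishwar \cite{MI} for function computation, and by Yassaee, Gohari and Aref
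\cite{YGA} for coordination. Rezagah and Erkip \cite{RE} added reconstruction
constraints. All of these regions contain one auxiliary variable per round, and
the difficulty is to evaluate them. It is stated in \cite{RE} that two
simultaneous messages are optimal for common reconstruction of linear functions
of a scalar Gaussian pair. However, the bounds there have error--source
covariances as parameters, and the argument does not show that Gaussian test
channels can match the values produced by an arbitrary code. Vector sources and
Gaussian constrained reconstruction are not treated. Related Gaussian converses
cover two non-adaptive descriptions \cite{CJ}, and interactive key generation in
the limit of low rate \cite{LCV}. Gaussian optimality cannot be taken for
granted: if the linear function is wanted by a third party, lattice codes can
beat Gaussian quantization and binning \cite{KP}.

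In this paper we solve the two-terminal problem for nonsingular Gaussian sources
of any dimension. We allow any number and order of rounds, a separate rate for
each message, and arbitrary second-moment requirements after each round. To
every code we attach Gaussian test channels that depend only on its encoders,
need no more rate in any round, and reproduce the second moments of any of its
decoders. No joint diagonalization of the source and the distortion measures is
assumed. We obtain the rate region (Theorem \ref{region}), a dimension-free
version at finite blocklength (Theorem \ref{finite}), and the reconstruction
regions defined in \cite{RE}, for linear functions under squared error
(Corollary \ref{recon}).

The proof builds on two known techniques. One is to introduce an artificial
observation that creates conditional independence, as in Ozarow \cite{Oz},
Wagner and Anantharam \cite{WA} and, closest to our use, Wang, Chen and Wu
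\cite{WCW}. The other is to write information as an integral of the minimum
mean-square error (MMSE) \cite{GSV,VG}. We average over a continuum of
artificial observations in which the two sources have reciprocal signal-to-noise
ratios, and we choose the shape of the noise by a fixed-point equation. That
equation extends the one defining the Karcher mean of positive matrices
\cite{LL}. Matrices whose trace is an entropy appear, for a different purpose,
in \cite{Sh}.

\section{System Model}

Logarithms are natural, $|\cdot|$ denotes the determinant of a matrix, and
$\preceq$ is the positive semidefinite order. Terminal $\Ta$ observes $X^n$ and
terminal $\Tb$ observes $Y^n$. The column vectors
$S_i=(X_i,Y_i)\in\mathbb{R}^p\times\mathbb{R}^q$ are i.i.d.\
$\mathcal{N}(0,J_0^{-1})$, where
\[
 J_0=J(A_0,B_0)\succ0,\qquad
 J(A,B)\triangleq\begin{bmatrix}A&-C\\-C^T&B\end{bmatrix}.
\]
Every centered nonsingular Gaussian pair has this form, with
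$\Cov(X|Y)=A_0^{-1}$ and $\Cov(Y|X)=B_0^{-1}$.

The terminals may share a random variable $\omega$ that is independent of the
sources. Let $M^j$ consist of $\omega$ and all messages of rounds $1,\dots,j$.
In round $j=1,\dots,t$ the terminals send
\[
 M_{A,j}=\phi_{A,j}(X^n,M^{j-1}),\qquad M_{B,j}=\phi_{B,j}(Y^n,M^{j-1}),
\]
which take at most $e^{nR_{A,j}}$ and $e^{nR_{B,j}}$ values. The code is
\emph{non-adaptive} if each message depends only on $\omega$ and the source of
its sender.

After round $j$, $\Ta$ forms a sequence of vectors $O_{A,j}^n$ from $(X^n,M^j)$,
and $\Tb$ forms $O_{B,j}^n$ from $(Y^n,M^j)$. These outputs are square
integrable and may have any fixed dimensions. We stack them as
$O_j=(O_{A,j},O_{B,j})$. For two sequences of random vectors, write
\[
 \ip{U}{V}\triangleq\frac1n\sum_{i=1}^nE[U_iV_i^T].
\]
The \emph{profile} of an output $O$ is the pair $(H,\Omega)$ given by linear
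regression on the sources:
\[
 H=\ip{O}{S}J_0,\qquad \Omega=\ip{O-HS}{O-HS}.
\]
It determines the average expectation of every quadratic form in $(S,O)$. Rates
$(R_{A,j},R_{B,j})_{j\le t}$ and profiles $(H_j,\Omega_j)_{j\le t}$ are
\emph{achievable} if, for every $\epsilon>0$ and all large $n$, some code has
rates at most $\epsilon$ larger and profiles within $\epsilon$ of the given
ones.

For function computation, let $Z_A=F_AS$ and $Z_B=F_BS$ for given matrices
$F_A,F_B$. After the last round $\Ta$ outputs $(\hat Z_A,\hat W_A)$ and $\Tb$
outputs $(\hat Z_B,\hat W_B)$, where $\hat W_B$ estimates $\hat Z_A$ and
$\hat W_A$ estimates $\hat Z_B$. With $d(U,V)=\tr\ip{U-V}{U-V}$, the
requirements are
\begin{align}
 d(Z_A,\hat Z_A)&\le D_A, & d(Z_B,\hat Z_B)&\le D_B,\label{dist}\\
 d(\hat Z_A,\hat W_B)&\le D_{AB}, & d(\hat Z_B,\hat W_A)&\le D_{BA}.\label{rec}
\end{align}
The \emph{constrained-reconstruction region}
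$\mathcal{R}^{(t)}(D_A,D_B,D_{AB},D_{BA})$ is the set of rates at which these
can be met, with the same slack $\epsilon$ as above. The
\emph{common-reconstruction region} $\mathcal{R}^{(t)}_{CR}(D_A,D_B)$ is
obtained by replacing (\ref{rec}) with
$\Pr(\hat Z_A^n\ne\hat W_B^n)\le\epsilon$ and
$\Pr(\hat Z_B^n\ne\hat W_A^n)\le\epsilon$.

\begin{remark}
Both terminals may speak in each of our rounds. The sequential schedules of
\cite{RE} are obtained by leaving alternate messages empty, and its two
simultaneous rounds are our case $t=1$. The codes constructed below keep empty
messages empty.
\end{remark}

\section{Main Result}

In this section we characterize the achievable rates and profiles, and then
specialize to reconstruction constraints. We call a matrix $L$ \emph{local} if
it is block diagonal, so that $LS=(L_AX,L_BY)$ with the two parts having the
dimensions of the two outputs.

\begin{theorem}\label{region}
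For a nonsingular Gaussian source, rates $(R_{A,j},R_{B,j})_{j\le t}$ and
profiles $(H_j,\Omega_j)_{j\le t}$ are achievable if and only if there are
matrices
\begin{equation}\label{nest}
 A_0\preceq A_1\preceq\dots\preceq A_t,\qquad
 B_0\preceq B_1\preceq\dots\preceq B_t
\end{equation}
and local matrices $L_1,\dots,L_t$ such that, for every $j$,
\begin{equation}\label{rate}
 R_{A,j}\ge\frac12\log\frac{|A_j|}{|A_{j-1}|},\qquad
 R_{B,j}\ge\frac12\log\frac{|B_j|}{|B_{j-1}|},
\end{equation}
and, with $\Delta_j=\diag(A_j-A_0,B_j-B_0)$,
\begin{equation}\label{lmi}
 \begin{bmatrix}\Omega_j&H_j-L_j\\(H_j-L_j)^T&\Delta_j\end{bmatrix}\succeq0.
\end{equation}
Every achievable point is achieved by deterministic non-adaptive codes.
\end{theorem}

\begin{theorem}\label{finite}
Consider any $t$-round code of any blocklength $n\ge1$ for a nonsingular
Gaussian source, and let $0<\delta<1$. There is a non-adaptive code with shared
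randomness in which each message of at most $e^k$ values is replaced by one of
at most
\begin{equation}\label{size}
 \Big\lceil\exp\Big(\big(\sqrt{k}+\sqrt{\log(2t/\delta)}\big)^2\Big)\Big\rceil
\end{equation}
values. With probability at least $1-\delta$, its outputs coincide with random
sequences that have exactly the profiles of the original outputs. If only the
final outputs are required, one simultaneous exchange suffices. Its message
sizes are given by (\ref{size}) with $t=1$ and with $k$ the total number of nats
that the terminal originally sent.
\end{theorem}

\begin{proof}
The converse is proved in Appendix \ref{conv}. Appendix \ref{ach} constructs the
codes and completes the proofs of both theorems.
\end{proof}

The scheme behind the theorems is as follows. For each sample, round $j$ conveys
the descriptions
\begin{equation}\label{test}
 U_{A,j}=(A_j-A_{j-1})^{1/2}X+N_{A,j},\qquad
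 U_{B,j}=(B_j-B_{j-1})^{1/2}Y+N_{B,j},
\end{equation}
with independent standard Gaussian noises. Put $\Delta_0=0$. Both terminals then
know
\[
 T_j=\sum_{r\le j}(\Delta_r-\Delta_{r-1})^{1/2}(U_{A,r},U_{B,r}),
\]
which is $\Delta_jS$ plus independent Gaussian noise of covariance $\Delta_j$.
Consequently
\begin{equation}\label{post}
 \Cov(S|T_j)=K_j\triangleq J(A_j,B_j)^{-1},\qquad E[S|T_j]=K_jT_j.
\end{equation}
Let $\Delta_j^+$ be the pseudoinverse. Condition (\ref{lmi}) says that
$(H_j-L_j)\Delta_j^+\Delta_j=H_j-L_j$ and that
$\Omega_j-(H_j-L_j)\Delta_j^+(H_j-L_j)^T\succeq0$. Let $\zeta_j$ be independent
shared Gaussian noise with the latter covariance. Then
\begin{equation}\label{out}
 O'_j=L_jS+(H_j-L_j)\Delta_j^+T_j+\zeta_j
\end{equation}
has profile $(H_j,\Omega_j)$. Each terminal can form its own part of $O'_j$,
because $L_j$ is local.

\begin{remark}
The bound (\ref{size}) does not involve the dimension or the covariance. Taking
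$n=1$ and regarding a whole record as one vector, Theorem \ref{finite} applies
to nonsingular Gaussian sources with arbitrary memory, stationary or not.
\end{remark}

For a matrix $F$, write $\|F\|_K^2=\tr FKF^T$. Let $R_A=\sum_jR_{A,j}$ and
$R_B=\sum_jR_{B,j}$.

\begin{corollary}\label{recon}
For a nonsingular Gaussian source, linear functions, squared error and any
$t\ge1$, the region $\mathcal{R}^{(t)}(D_A,D_B,D_{AB},D_{BA})$ consists of the
nonnegative rates such that
\begin{equation}\label{sum}
 R_A\ge\frac12\log\frac{|A|}{|A_0|},\qquad R_B\ge\frac12\log\frac{|B|}{|B_0|}
\end{equation}
for some $A\succeq A_0$, $B\succeq B_0$ and matrices $L^1,\dots,L^4$ satisfying,
with $K=J(A,B)^{-1}$,
\begin{equation}\label{four}
\begin{aligned}
 \|F_A-[\,L^1\ \ 0\,]\|_K^2&\le D_A, &\qquad
 \|[\,L^1\ \ {-L^4}\,]\|_K^2&\le D_{AB},\\
 \|F_B-[\,0\ \ L^3\,]\|_K^2&\le D_B, &
 \|[\,{-L^2}\ \ L^3\,]\|_K^2&\le D_{BA}.
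\end{aligned}
\end{equation}
The region $\mathcal{R}^{(t)}_{CR}(D_A,D_B)$ is obtained by replacing
(\ref{four}) with
\begin{equation}\label{cr}
 \|F_A\|_K^2\le D_A,\qquad\|F_B\|_K^2\le D_B.
\end{equation}
In particular, both regions depend only on the total rate in each direction, and
not on the number or order of the rounds.
\end{corollary}

\begin{proof}
Take a code with final output $O=(\hat Z_A,\hat W_A,\hat Z_B,\hat W_B)$, and let
$F$ stack $F_A,F_B,F_B,F_A$ in that order. Appendix \ref{conv} shows that its
profile satisfies (\ref{nest})--(\ref{lmi}), so it is also the profile of
(\ref{out}). The vector $FS-O'_t$ is $(F-L_t)S$ minus a function of
$(T_t,\zeta_t)$. Hence (\ref{post}) gives
\[
 \ip{FS-O}{FS-O}\succeq(F-L_t)K_t(F-L_t)^T.
\]
Each error in (\ref{dist}) and (\ref{rec}) is a block of $FS-O$ or a difference
of two blocks. This yields (\ref{sum}) and (\ref{four}) up to the slack
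$\epsilon$, with $L^1,\dots,L^4$ the blocks of $L_t$. The matrices $A,B$ range
over a compact set, and (\ref{four}) then bounds $L^1,\dots,L^4$, so we may let
$\epsilon\to0$.

For achievability, choose $A_j$ on the segment from $A_0$ to $A_t=A$ so that
(\ref{rate}) holds, and likewise $B_j$. Let $L$ be the local matrix with blocks
$L^1,\dots,L^4$. The output $LS+(F-L)KT_t$ has error $(F-L)(S-E[S|T_t])$, so it
attains the left sides of (\ref{four}). Appendix \ref{ach} realizes it.

For common reconstruction, clip every output coordinate to $[-r,r]$. Clipping is
a contraction, so it raises $\sqrt{d(Z_A,\hat Z_A)}$ by at most the root
mean-square error of clipping $Z_A$, and likewise at $\Tb$. After clipping, the
distortions in (\ref{rec}) are $O(r^2\epsilon)$. Letting $\epsilon\to0$ and then
$r\to\infty$ gives (\ref{four}) with $D_{AB}=D_{BA}=0$. Since $K\succ0$, all
four matrices $L^1,\dots,L^4$ vanish, which gives (\ref{cr}). Conversely, when
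$L=0$ the estimates at the two terminals coincide whenever the descriptions are
decoded correctly.
\end{proof}

\section{Common Reconstruction}

In this section we evaluate $\mathcal{R}^{(t)}_{CR}$ in two cases. We start with
a real-valued function of vector sources, for which there is a closed form. We
then consider functions of one source.

\begin{corollary}\label{closed}
Let $Z_A=Z_B=f^TS$ with $f\in\mathbb{R}^{p+q}$. For any number of rounds, the
least distortion under common reconstruction at total rates $(R_A,R_B)$ is
\[
 D(R_A,R_B)=f^T\begin{bmatrix}e^{2R_A}A_0&-C\\-C^T&e^{2R_B}B_0\end{bmatrix}^{-1}f.
\]
\end{corollary}

\begin{proof}
Let $J_*=J(e^{2R_A}A_0,e^{2R_B}B_0)$. Under (\ref{sum}), the eigenvalues of
$A_0^{-1}A$ are at least one and have product at most $e^{2R_A}$. Thus
$A\preceq e^{2R_A}A_0$, and likewise for $B$, so $K\succeq J_*^{-1}$.

To attain the bound, let $(x,y)=J_*^{-1}f$ and choose
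\[
 A=A_0+(e^{2R_A}-1)\frac{A_0xx^TA_0}{x^TA_0x},
\]
or $A=A_0$ if $x=0$. Choose $B$ from $y$ in the same way. Then (\ref{sum})
holds, and $J(A,B)$ maps $(x,y)$ to $f$. Hence $f^TKf=f^TJ_*^{-1}f$.
\end{proof}

Thus $\Ta$ describes the single combination $x^TA_0X$. In general this direction
depends on both rates.

\begin{corollary}\label{oneway}
If $Z_A$ and $Z_B$ are linear functions of $X$ alone, the least sum rate
$R_A+R_B$ in $\mathcal{R}^{(t)}_{CR}(D_A,D_B)$ is achieved by a single message
from $\Ta$.
\end{corollary}

\begin{proof}
Let $(A,B)$ satisfy (\ref{cr}). The distortions depend only on the upper left
block $K_X=(A-CB^{-1}C^T)^{-1}$ of $K$. The pair $(A',B_0)$ with
$A'=K_X^{-1}+CB_0^{-1}C^T\succeq A$ has the same block. By Sylvester's
determinant identity,
\[
 |A'|\,|B_0|=\frac{|B_0+C^TK_XC|}{|K_X|}\le\frac{|B+C^TK_XC|}{|K_X|}=|A|\,|B|.
 \qedhere
\]
\end{proof}

\begin{remark}
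For scalar $X$, Corollary \ref{oneway} says that the interactive sum rate equals
the one-way rate of \cite{St}. This disagrees with the gain reported in
\cite[Fig.~2]{RE}, which comes from minimizing the bounds of
\cite[Theorem~2]{RE}. Those bounds are not achievable for all values of their
parameters. For example, $\kappa_{x,B}=D_B$ and $\kappa_{y,B}=0$ would give the
Wyner--Ziv rate with no return message, contrary to \cite{St}.
\end{remark}

\section{Conclusion}

We have found the multi-round rate region of two terminals with nonsingular
vector Gaussian sources under arbitrary second-moment requirements on each
round's outputs. Encoders gain no rate by listening, even when accuracy and
agreement are required after every round. At finite blocklength, with shared
randomness and a small failure probability, the cost of not listening is at most
of square-root order. The results do not cover nonlinear functions or
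non-quadratic criteria, for which the order of communication can matter
\cite{RE}, nor networks of three or more terminals.

\appendix
\section{Proof of the Converse}\label{conv}

We first attach a matrix to the information that the messages carry about each
source. We then show that the two matrices control every decoder.

Let $\mm$ map positive definite matrices to positive semidefinite matrices of
the same size. Call $\mm$ \emph{admissible}, with constants $A_0\succ0$ and
$0\le\iota<\infty$, if it is continuous and nonincreasing, if
$\mm(\Theta)\preceq(A_0+\Theta)^{-1}$ for all $\Theta\succ0$, and if
\begin{equation}\label{adm}
 Q(A)\triangleq\int_0^\infty\big[(A_0+sA)^{-1}-\mm(sA)\big]\,ds
 \quad\text{satisfies}\quad\tr AQ(A)=2\iota
\end{equation}
for every $A\succ0$. For such a function, define
\begin{equation}\label{G}
 G(A)\triangleq\int_0^\infty\Big[\frac{A}{1+s}-A\,\mm(sA)\,A\Big]ds.
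\end{equation}
We have $\int_0^\infty[(1+s)^{-1}-(\sigma+s)^{-1}]\,ds=\log\sigma$, and the
integrand in (\ref{adm}) is positive semidefinite. Hence (\ref{G}) converges
absolutely, and
\begin{equation}\label{split}
 G(A)=A^{1/2}\log\!\big(A^{-1/2}A_0A^{-1/2}\big)A^{1/2}+AQ(A)A.
\end{equation}

\begin{lemma}[Matrix entropy power]\label{fix}
Let $\mm$ be admissible.
\begin{enumerate}
\item There is $A\succeq A_0$ with $G(A)=0$ and
$\frac12\log(|A|/|A_0|)=\iota$.
\item Let $\mm'$ be admissible with $\mm'\preceq\mm$ everywhere, and define $G'$
from it as in (\ref{G}). If $G(A)\succeq0$ and $G'(A')\preceq0$, then
$A\preceq A'$. In particular, the zero of $G$ is unique.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The map $Q$ is continuous. Indeed, its integrand is continuous in $A$. Its
norm is bounded, locally uniformly in $A$, by a constant times the trace of $A$
times the integrand. That trace is continuous in $A$ and has the constant
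integral $2\iota$, so generalized dominated convergence applies. By
(\ref{split}), $G$ is continuous.

Put $\ell(A)=\log(|A|/|A_0|)$ and
$\mathcal{A}=\{A\succeq A_0:\ell(A)\le2\iota\}$. The substitution
$A=A_0^{1/2}e^WA_0^{1/2}$ makes $\mathcal{A}$ homeomorphic to the compact convex
set $\{W\succeq0:\tr W\le2\iota\}$. We claim that
\[
 \Phi(A)=A+\gamma G(A),\qquad\gamma=\frac1{1+2\iota},
\]
maps $\mathcal{A}$ into itself.

For $A\in\mathcal{A}$, the eigenvalues of $\Sigma=A^{-1/2}A_0A^{-1/2}$ have the
form $e^{-u}$ with $0\le u\le2\iota$. On this range
$1-\gamma u\ge1/(1+u)\ge e^{-u}$. Since $Q(A)\succeq0$, equation (\ref{split})
gives
\[
 \Phi(A)\succeq A^{1/2}(I+\gamma\log\Sigma)A^{1/2}
 \succeq A^{1/2}\Sigma A^{1/2}=A_0.
\]
It also gives $\tr A^{-1}G(A)=2\iota-\ell(A)$. By concavity of the log
determinant,
\[
 \ell(\Phi(A))\le\ell(A)+\gamma\big(2\iota-\ell(A)\big)\le2\iota.
\]
This proves the claim. By Brouwer's theorem $\Phi$ has a fixed point $A$. There
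$G(A)=0$, and the trace identity gives $\ell(A)=2\iota$.

2) A change of variable shows $Q(\lambda A)=Q(A)/\lambda$ for $\lambda>0$.
Therefore, by (\ref{split}),
\begin{equation}\label{scale}
 G(\lambda A)=\lambda G(A)+\lambda\log(1/\lambda)\,A.
\end{equation}
Let $\lambda$ be the largest number with $\lambda A\preceq A'$, and suppose that
$\lambda<1$. Choose $v\ne0$ with $A'v=\lambda Av$, and call this common vector
$w$. Since $\mm'(sA')\preceq\mm(sA')\preceq\mm(s\lambda A)$,
\[
 v^TG'(A')v=\int_0^\infty\Big[\frac{v^Tw}{1+s}-w^T\mm'(sA')w\Big]ds
 \ \ge\ v^TG(\lambda A)v>0,
\]
where the last step uses (\ref{scale}). This contradicts $G'(A')\preceq0$. Hence
$\lambda\ge1$.
\end{proof}

Now fix a code and a round $j$, and write $M=M^j$. For $\Theta\succ0$, let
$V_i=X_i+N_i$, where the $N_i$ are i.i.d.\ $\mathcal{N}(0,\Theta^{-1})$ and
independent of everything else. Define
\[
 \mm_X(\Theta)=\frac1n\sum_{i=1}^nE\,\Cov(X_i\,|\,V^n,Y^n,M).
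\]
Define $\mm_Y$ by exchanging the two sources.

\begin{lemma}\label{mmse}
$\mm_X$ is admissible with constants $A_0$ and $\frac1nI(X^n;M|Y^n)$. Likewise,
$\mm_Y$ is admissible with constants $B_0$ and $\frac1nI(Y^n;M|X^n)$.
\end{lemma}

\begin{proof}
Decreasing $\Theta$ degrades the observation, so $\mm_X$ is nonincreasing.
Dropping $M$ leaves a Gaussian estimation problem with error covariance
$(A_0+\Theta)^{-1}$, which gives the upper bound.

For continuity, fix a vector $w$. Clipping the estimated variable $w^TX_i$
changes its root MMSE by at most the root mean-square clipping error, uniformly
in $\Theta$. The MMSE of a bounded variable is continuous in $\Theta$, because
the law of the noise is continuous in total variation.

It remains to check (\ref{adm}). Let $V_\tau^n$ be the observation with
$\Theta=\tau A$. For a square-integrable vector $W$ and independent standard
Gaussian $N$, the derivative of $I(W;\sqrt s\,W+N)$ in $s$ is half the MMSE of
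$W$ \cite{GSV}. Apply this to $(A^{1/2}X_i)_{i\le n}$, conditionally on $Y^n$
and on $(Y^n,M)$. We get
\begin{align*}
 \frac n2\int_0^\tau\tr A\big[(A_0+sA)^{-1}-\mm_X(sA)\big]ds
 &=I(X^n;V_\tau^n|Y^n)-I(X^n;V_\tau^n|Y^n,M)\\
 &=I(M;V_\tau^n|Y^n),
\end{align*}
using the Markov chain $M-(X^n,Y^n)-V_\tau^n$. The right side is
$I(M;V_\tau^n,Y^n)-I(M;Y^n)$, and both terms are finite. As $\tau\to\infty$ we
have $V_\tau^n\to X^n$. Data processing and lower semicontinuity of mutual
information show that the limit is $I(M;X^n|Y^n)$.
\end{proof}

Let $G_X,G_Y$ be the functions (\ref{G}) of $\mm_X,\mm_Y$, and let $A,B$ be
their zeros. The next lemma constructs a variable that plays the role of the
score in the Cram\'er--Rao inequality. Its second moment is bounded through $A$
and $B$, and thus through rates, although the Fisher information given $M$ may
be infinite.

\begin{lemma}\label{score}
There is a square-integrable sequence $\xi^n$ such that $\ip{S}{\xi}=I$,
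$\ip{\xi}{\xi}\preceq J(A,B)$, and $\ip{O}{\xi}$ is local for every output $O$
formed after round $j$.
\end{lemma}

\begin{proof}
Write $J=J(A,B)\succeq J_0$. For $s>0$, put
\[
 \Gamma=\begin{bmatrix}sA&C\\C^T&s^{-1}B\end{bmatrix},\qquad
 \Lambda=J+\Gamma=\diag\big((1+s)A,\,(1+s^{-1})B\big).
\]
The matrix $\Gamma$ is congruent to $J$ through $\diag(s^{1/2}I,-s^{-1/2}I)$, so
$\Gamma\succ0$. Let $V_i=S_i+N_i$, where the $N_i=(N_i^X,N_i^Y)$ are i.i.d.\
$\mathcal{N}(0,\Gamma^{-1})$ and independent of $(S^n,\omega)$.

\emph{Conditional independence.} Given $\omega$, the pairs $(x^n,y^n)$ that
produce a given list of messages form a product set. The conditional density of
$S^n$ at $z^n$, given $M$ and $V^n=v^n$, is proportional to the indicator of
that set times
\[
 \prod_i\exp\big(-\tfrac12z_i^T(J_0+\Gamma)z_i+z_i^T\Gamma v_i\big).
\]
Since $J_0+\Gamma$ is block diagonal, $X^n$ and $Y^n$ are independent given
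$(V^n,M)$.

\emph{The estimation error.} Let $\tilde S_i=S_i-E[S_i|V^n,M]$. By conditional
independence, revealing $Y^n$ does not change the estimate of $X_i$. Write
$N_i^X=N_i'-(sA)^{-1}CN_i^Y$, where $N_i'\sim\mathcal{N}(0,(sA)^{-1})$ is
independent of $N_i^Y$. Knowing $(V_i,Y_i)$ is the same as knowing
$(X_i+N_i',Y_i,N_i^Y)$, and the variables $N_i^Y$ are independent of the
sources, of $M$ and of the $N_i'$. The average error covariance for $X$ is
therefore $\mm_X(sA)$. The same argument applies to $Y$, so
\[
 \ip{\tilde S}{\tilde S}=\ip{S}{\tilde S}
 =\mm\triangleq\diag\big(\mm_X(sA),\mm_Y(s^{-1}B)\big).
\]
Since $\ip{V}{\tilde S}=0$, we have $\ip{N}{\tilde S}=-\mm$. Also
$\ip{S}{N}=0$ and $\ip{O}{N}=0$. The output of $\Ta$ is a function of $(X^n,M)$,
so by conditional independence it is orthogonal to the $Y$-part of $\tilde S$.
The symmetric statement holds for $\Tb$. Thus $\ip{O}{\tilde S}$ is local.

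\emph{A test variable for each $s$.} Set $\chi_i=\Lambda\tilde S_i+\Gamma N_i$
and $P_s=\mm\Lambda$. Then $\ip{S}{\chi}=P_s$ is block diagonal, and
$\ip{O}{\chi}$ is local. Using $\Gamma=\Lambda-J$,
\begin{align}
 \ip{\chi}{\chi}
 &=\Lambda\mm\Lambda-\Lambda\mm\Gamma-\Gamma\mm\Lambda+\Gamma\nonumber\\
 &=(\Lambda-\Lambda\mm\Lambda)+P_s^TJ+JP_s-J.\label{second}
\end{align}

\emph{Averaging.} Now draw $s$, independently of the sources and of $\omega$,
with density $(1+s)^{-2}$ on $(0,\infty)$. Then $1/s$ has the same law. By
(\ref{G}), the first term of (\ref{second}) is integrable and has mean
\[
 \diag\big(G_X(A),G_Y(B)\big)=0.
\]
The matrix $P_s$ is bounded in $s$, by the upper bounds on $\mm_X$ and $\mm_Y$.
Let $P$ be its mean. With the expectation now including $s$,
\[
 \ip{S}{\chi}=P,\qquad \ip{\chi}{\chi}=P^TJ+JP-J,
\]
and $\ip{O}{\chi}$ is still local. If $Pv=0$, then
$0\le v^T\ip{\chi}{\chi}v=-v^TJv$, so $v=0$. Thus $P$ is invertible and block
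diagonal. Moreover,
\[
 P^TJP-\ip{\chi}{\chi}=(P-I)^TJ(P-I)\succeq0.
\]
Hence $\xi_i=(P^{-1})^T\chi_i$ has all three properties.
\end{proof}

We can now prove the converse. Let $A_j,B_j$ be the zeros attached to $M^j$. For
$j=0$ they are the source matrices $A_0,B_0$. Further messages decrease $\mm_X$
and $\mm_Y$, so part 2 of Lemma \ref{fix} gives (\ref{nest}). Part 1 gives
\[
 \frac n2\log\frac{|A_j|}{|A_{j-1}|}
 =I(X^n;M_{A,j},M_{B,j}\,|\,Y^n,M^{j-1})\le nR_{A,j},
\]
because $M_{B,j}$ is a function of $(Y^n,M^{j-1})$. Together with the symmetric
bound, this is (\ref{rate}).

Take $\xi$ from Lemma \ref{score}, and set $L_j=\ip{O_j}{\xi}$ and
$\eta=J_0S-\xi$. Then
\[
 \ip{\eta}{\eta}=\ip{\xi}{\xi}-J_0\preceq\Delta_j,\qquad
 \ip{O_j-H_jS}{\eta}=H_j-L_j.
\]
The matrix in (\ref{lmi}) therefore dominates the second-moment matrix of
$(O_j-H_jS,\eta)$, and is positive semidefinite.

So (\ref{nest})--(\ref{lmi}) hold exactly for every code at every blocklength.
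Along a sequence of codes with converging rates and profiles, (\ref{nest}) and
(\ref{rate}) bound $A_j$ and $B_j$, and (\ref{lmi}) bounds $L_j$. Passing to a
convergent subsequence completes the converse.

\begin{remark}
Lemma \ref{fix} also gives an entropy power inequality in the semidefinite
order, which explains its name. Let $X$ be any random vector with finite
covariance and finite differential entropy. As in Lemma \ref{mmse}, its MMSE
function is admissible, now with $A_0=\Cov(X)^{-1}$ and with $\iota$ the
divergence of $X$ from the Gaussian of the same mean and covariance. The inverse
$\mathbf{N}(X)$ of the zero of $G$ then satisfies
$h(X)=\frac12\log|2\pi e\,\mathbf{N}(X)|$.

Let $X,X'$ be independent vectors of this kind, and observe them in noises of
covariance $\mathbf{N}(X)/s$ and $\mathbf{N}(X')/s$. As in \cite{VG}, the MMSE
matrix of $X+X'$ from the sum of the observations is at least the sum of the two
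MMSE matrices. Integrating over $s$ gives
$G_{X+X'}\big((\mathbf{N}(X)+\mathbf{N}(X'))^{-1}\big)\preceq0$. Part 2 of the
lemma yields
\[
 \mathbf{N}(X+X')\succeq\mathbf{N}(X)+\mathbf{N}(X').
\]
\end{remark}

\section{Proof of Achievability}\label{ach}

We use the Poisson matching lemma of Li and Anantharam \cite{LA}, following
their treatment of the Wyner--Ziv problem. Let $\nu$ be a $\sigma$-finite
measure on a Polish space. From a single Poisson process one can select, for
every probability density $a$ with respect to $\nu$, a point $\tilde U_a$ with
density $a$, in such a way that for any two densities $a,b$,
\begin{equation}\label{pml}
 \Pr(\tilde U_b\ne\tilde U_a\,|\,\tilde U_a)\le a(\tilde U_a)/b(\tilde U_a).
\end{equation}

\begin{lemma}\label{send}
Let $x>0$ and $\kappa=\frac n2\log(|A_j|/|A_{j-1}|)$. Using $X^n$ and shared
randomness only, $\Ta$ can generate $U_{A,j}^n$ with exactly the law
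(\ref{test}), and send one of $\lceil\exp((\sqrt\kappa+\sqrt x)^2)\rceil$
messages. A decoder that knows $Y^n$ and $U_{A,1}^n,\dots,U_{A,j-1}^n$ recovers
$U_{A,j}^n$ with probability at least $1-e^{-x}$. If $\kappa=0$, no message is
needed. The same holds for $\Tb$.
\end{lemma}

\begin{proof}
If $\kappa=0$, the description is pure noise and is taken from the shared
randomness. Otherwise, let $\mathsf{M}$ be the stated number of messages. Let
$a(u)$ be the density of $U_{A,j}^n$ given $X^n$, and let $b(u)$ be its density
given what the decoder knows. Use a fresh Poisson process on pairs $(u,m)$ with
$m\in\{1,\dots,\mathsf{M}\}$.

The encoder selects a pair with density $a(u)/\mathsf{M}$ and sends its second
coordinate $m_0$. The decoder selects a pair with density
$b(u)\mathbf{1}\{m=m_0\}$. Condition on the sources and the earlier
descriptions, and apply (\ref{pml}) for each value of $m_0$. The error
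probability is at most
\begin{equation}\label{err}
 E\min\{1,e^{\imath}/\mathsf{M}\},\qquad
 \imath=\log\frac{a(U_{A,j}^n)}{b(U_{A,j}^n)}.
\end{equation}

Given what the decoder knows, the $X_i$ are independent Gaussian vectors with
covariance $A_{j-1}^{-1}$. The covariance of $b$ therefore has eigenvalues
$\lambda_r\ge1$ with $\sum_r\log\lambda_r=2\kappa$. In the corresponding
orthonormal basis, $\imath-\kappa$ is a sum of independent terms. Each term is
half the difference of the squares of two standard Gaussians with correlation
$\lambda_r^{-1/2}$. Factoring these differences gives
\[
 \imath-\kappa=\sum_r\rho_rg_rg_r',\qquad
 \rho_r^2=1-\lambda_r^{-1}\le\min\{1,\log\lambda_r\},
\]
with independent standard Gaussians $g_r,g_r'$. For $0<\theta<1$,
\[
 \log Ee^{\theta(\imath-\kappa)}=-\frac12\sum_r\log(1-\theta^2\rho_r^2)
 \le\frac{\theta^2\kappa}{1-\theta}.
\]
Use $\min\{1,z\}\le z^\theta$ in (\ref{err}), with
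$\theta=\sqrt x/(\sqrt\kappa+\sqrt x)$. The logarithm of the error probability
is then at most
\[
 -\theta\big(2\sqrt{\kappa x}+x\big)+\theta\sqrt{\kappa x}=-x.\qedhere
\]
\end{proof}

To prove Theorem \ref{finite}, take the matrices that Appendix \ref{conv}
attaches to the given code. Apply Lemma \ref{send} to all $2t$ descriptions,
with independent Poisson processes and $x=\log(2t/\delta)$. By (\ref{rate}),
each message has size at most (\ref{size}). A union bound on the first decoding
error shows that all descriptions are recovered with probability at least
$1-\delta$. On that event the terminals form (\ref{out}), which has the required
profiles. If only the final outputs matter, use the one-round scheme with the
pair $(A_t,B_t)$.

To finish Theorem \ref{region}, take any matrices satisfying
(\ref{nest})--(\ref{lmi}) and use the same construction with $\delta=1/n$. The
rates tend to the right sides of (\ref{rate}). The following argument applies to
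any outputs that are a local matrix times $S$, plus a linear function of $T_j$,
plus shared Gaussian noise.

Clip every output coordinate to $[-r,r]$, and let $\hat\Sigma_j$ be the
empirical second-moment matrix of the sources and the clipped outputs of round
$j$. As $n\to\infty$, $\hat\Sigma_j$ converges in mean to the second-moment
matrix of $S$ and the clipped ideal output. This follows from the law of large
numbers, since for fixed $r$ the event of a decoding error contributes
$O(\sqrt\delta)$ by the Cauchy--Schwarz inequality. As $r\to\infty$, that matrix
tends to the desired one.

By Markov's inequality, some value of $\omega$ makes both the conditional error
probability and the conditional mean deviations of all the $\hat\Sigma_j$
arbitrarily small. Fixing this value gives a deterministic non-adaptive code.

\begin{thebibliography}{99}
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source
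coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, no.~1, 1976.
\bibitem{St} Y.~Steinberg, ``Coding and common reconstruction,'' \emph{IEEE
Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{LMW} A.~Lapidoth, A.~Mal\"ar, and M.~Wigger, ``Constrained source
coding with side information,'' arXiv:1301.5109.
\bibitem{Ka} A.~H. Kaspi, ``Two-way source coding with a fidelity criterion,''
\emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.
\bibitem{MI} N.~Ma and P.~Ishwar, ``Some results on distributed source coding
for interactive function computation,'' \emph{IEEE Trans. Inf. Theory},
vol.~57, no.~9, 2011.
\bibitem{YGA} M.~H. Yassaee, A.~Gohari, and M.~R. Aref, ``Channel simulation via
interactive communications,'' arXiv:1203.3217.
\bibitem{RE} F.~Ebrahim Rezagah and E.~Erkip, ``Interactive function computation
with reconstruction constraints,'' arXiv:1310.2291.
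\bibitem{CJ} T.~Courtade and J.~Jiao, ``An extremal inequality for long Markov
chains,'' arXiv:1404.6984.
\bibitem{LCV} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with
limited interaction,'' arXiv:1601.00899.
\bibitem{KP} D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source
coding: Jointly Gaussian sources and reconstruction of a linear function,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.
\bibitem{Oz} L.~Ozarow, ``On a source-coding problem with two channels and three
receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, 1980.
\bibitem{WA} A.~B. Wagner and V.~Anantharam, ``An improved outer bound for
multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5,
2008.
\bibitem{WCW} J.~Wang, J.~Chen, and X.~Wu, ``On the sum rate of Gaussian
multiterminal source coding: New proofs and results,'' \emph{IEEE Trans. Inf.
Theory}, vol.~56, no.~8, 2010.
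\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~51, no.~4, 2005.
\bibitem{VG} S.~Verd\'u and D.~Guo, ``A simple proof of the entropy-power
inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.
\bibitem{LL} J.~Lawson and Y.~Lim, ``Monotonic properties of the least squares
mean,'' \emph{Math. Ann.}, vol.~351, 2011.
\bibitem{Sh} Y.~Shenfeld, ``Matrix displacement convexity along density flows,''
\emph{Arch. Ration. Mech. Anal.}, vol.~248, 2024.
\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory},
vol.~67, no.~5, 2021.
\end{thebibliography}

\end{document}
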